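# The minimax rate of simultaneous dimension reduction and variable selection

Claude

*Autonomous unpublished manuscript*

**Summary.** Sparse partial least squares regression rests on two premises: few predictors matter, and the response depends on few eigenvectors of their covariance matrix. We determine what the two premises are jointly worth for prediction. Suppose that $s$ of $p$ Gaussian predictors are relevant, that the relevant eigenvalues are at least $\lambda$, and that at most $J$ relevant eigenvectors load on irrelevant predictors. The covariance matrix has bounded diagonal and is otherwise arbitrary, and $s$ may exceed the sample size $n$. With $\delta=s\log(ep/s)/(n\lambda)$, we show that the minimax prediction error is of order
$$\min[\,1,\ \lambda\delta,\ \delta^{2/3},\ \delta\{1+p/(n\lambda)\}^{J-1}\,].$$
The ratio of dimension to sample size, which sparsity was meant to remove, thus returns as a polynomial factor. When $s\ge n$ the rate is attained adaptively and in polynomial time. It can be polynomially better than the rate of an oracle that knows the relevant predictors and discards the others.

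*Keywords*: Dimension reduction; Elastic net; Minimax rate; Partial least squares; Relevant components; Sparsity; Variable selection

## 1. Introduction

Regression problems in genomics and spectroscopy typically involve many more predictors than observations, and the predictors are strongly correlated. Two remedies are in common use:

(a) variable selection, which assumes that most regression coefficients vanish, and

(b) dimension reduction, such as partial least squares (PLS), which assumes that the response depends on a few eigenvectors of the predictor covariance matrix, the *relevant components* (Helland, 1990; Helland and Almøy, 1994).

Chun and Keleş (2010) showed that, in a factor model with bounded eigenvalues, PLS is consistent only if $p/n\to0$. They proposed sparse PLS (SPLS), which selects variables while it builds the components. They argued that sparsity relieves the dependence on $p/n$, and that it is better placed on the direction vectors than on the final coefficients alone, as in Huang *et al.* (2004). They also stressed that SPLS can retain more variables than there are observations. Their support for SPLS was algorithmic and empirical. It leaves open how accurately one can predict when (a) and (b) both hold.

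Each assumption is well studied on its own. With $s$ non-zero coefficients, the minimax prediction error is of order $s\log(ep/s)/n$ (Raskutti *et al.*, 2011; Verzelen, 2012), which is vacuous for $s\ge n$. PLS can predict well for $p>n$ when the relevant eigenvalues are large compared with $p/n$ (Cook and Forzani, 2019). The closest results that combine the assumptions take the directions themselves to be sparse. Zhu and Su (2020) proved consistency of an envelope version of SPLS. For one sparse direction with variance $\lambda$ and a fixed design, Castelli *et al.* (2023) obtained a variance term of order $s\log(p)/(n\lambda)$, multiplied by an eigenvalue ratio. Sparse directions, however, require every irrelevant predictor to be uncorrelated with the response, which is a strong demand when predictors are highly correlated.

We obtain the minimax rate without this requirement, with matching upper and lower bounds. Section 2 gives the model and the rate. Section 3 constructs an estimator that attains the rate, and Section 4 shows that neither variable selection nor dimension reduction does so alone. All proofs are in Appendix A.

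## 2. Sparse regression with few relevant components

### 2.1. Description of the model

*Assumption 1.* The rows of $X\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,\Sigma)$, and $Y=X\beta+\sigma f$, where $f\sim\mathcal N(0,I_n)$ is independent of $X$. The matrix $\Sigma$ is positive definite, $\max_j\Sigma_{jj}\le1$ and $\beta^{\rm T}\Sigma\beta+\sigma^2\le1$.

*Condition 1.* The vector $\beta$ is a linear combination of at most $K$ orthonormal eigenvectors $v_i$ of $\Sigma$, whose eigenvalues $\mu_i$ are at least $\lambda$.

*Condition 2.* There is a set $\mathcal A$ of at most $s$ variables which contains the support of $\beta$ and the supports of all but at most $J$ of the $v_i$.

Condition 1 is the Helland and Almøy (1994) condition, with the strength of the components made explicit. We call a component *diffuse* if it loads outside $\mathcal A$, and we take $1\le J\le K$.

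A single diffuse component cannot contribute to a vector supported in $\mathcal A$. Hence $J=1$ means that all population PLS direction vectors are sparse. At the other end, $J=K$ requires only that $\beta$ is sparse. We need $J\ge2$ as soon as a variable outside $\mathcal A$ is correlated with the response.

Let $\mathcal P$ be the class of all $(\Sigma,\beta,\sigma)$ that satisfy assumption 1 and conditions 1 and 2. It involves no eigenvalue gap and no restricted eigenvalue condition, and the relevant components need not be the leading ones.

The loss is $\|\hat\beta-\beta\|_\Sigma^2$, where $\|d\|_\Sigma^2=d^{\rm T}\Sigma d$. The minimax error $R^*$ is the infimum of those $r$ for which some estimator satisfies $P(\|\hat\beta-\beta\|^2_\Sigma>r)\le0.1$ throughout $\mathcal P$. Define
$$L=\log(ep/s),\qquad \delta=\frac{sL}{n\lambda},\qquad \gamma=1+\frac p{n\lambda}.$$

*Assumption 2.* $\lambda\ge1$, $\ 4^{K+2}\lambda\le s\le p$, $\ \log p\le n$ and $n\delta\ge\log n$.

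The restriction on $\lambda$ is mild, since $\beta\ne0$ forces $\lambda\le s$. The last inequality holds if, for instance, $p\ge ns$ or $s\ge\lambda\log n$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K$.

### 2.2. The minimax rate

*Theorem 1.* Under assumption 2,
$$R^*\asymp\min\{1,\ \lambda\delta,\ \delta^{2/3},\ \delta\gamma^{J-1}\}.\tag{1}$$
The lower bound remains valid if $\mathcal P$ is restricted to $\Sigma\succeq I_p/4$.

The term $\lambda\delta=sL/n$ is the usual sparse rate. For $J=1$ it improves to $\delta$, so that the effective number of variables is $s/\lambda$.

The substance of the theorem is the case $J\ge2$. Diffuse components cost nothing while $p\lesssim n\lambda$. Beyond that point, each one after the first multiplies the error by $p/(n\lambda)$, until the error reaches $\min(1,\lambda\delta,\delta^{2/3})$.

This quantifies the case for sparse direction vectors. If $J\ge2$, $s\ge n$ and $\delta\to0$, sparsity of the directions improves the order of the error if and only if $p/(n\lambda)\to\infty$. For very large $p$, it improves the exponent of $\delta$ from $2/3$ to $1$.

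The factor $\gamma^{J-1}$ is caused by not knowing $\Sigma$. If $\Sigma$ were known, an error of order $\delta$ would be attainable for every $J$ (Appendix A.2).

### 2.3. Why diffuse components are costly

Consider a direction among the relevant variables that has variance $\omega\lambda$, with $\omega$ small. Its coefficient is hard to learn from $Y$. Condition 1 supplies a second source of information: $\beta$ is orthogonal to every eigenvector with a small eigenvalue, so $\Sigma$ itself constrains the coefficient.

In our least favourable models, this constraint passes through a chain of $J-1$ blocks of irrelevant variables. Each block also carries of order $n$ nuisance factors with variance of order $p/n$. We prove that the information is attenuated by a factor of order $\gamma^{-2}$ at each link. If $\omega\ge\gamma^{1-J}$, the predictors then reveal no more than the response does. There is room for $s/(\omega\lambda)$ such directions, and they contribute an error $\delta/\omega$.

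## 3. An estimator that attains the rate

### 3.1. The algorithm

Write $\|z\|_n^2=\|z\|_2^2/n$, and let $\tilde\beta(\vartheta)=X^{\rm T}(XX^{\rm T}+n\vartheta I_n)^{-1}Y$ be the ridge estimator. The tuning parameters are $\vartheta,t,\tau>0$ and $c,q\in\mathbb R^K$.

*Step 1*: using all $p$ variables, form $\hat w_0=(\vartheta/t)\sum_{l=1}^Kc_l\,\tilde\beta(4^l\vartheta)$.

*Step 2*: for $k=1,\dots,K$, compute the direction vector
$$\hat w_k=\arg\min_w\big\{\tfrac12\|Y-Xw\|_n^2+\tfrac t2\|w-\hat w_{k-1}\|_2^2+\tau\|w\|_1\big\}.\tag{2}$$

*Step 3*: return $\sum_{k=1}^Kq_k\hat w_k$.

Heavily penalized ridge estimators are biased, but their noise is small in each co-ordinate. Step 1 cancels their bias on the diffuse components. The bias that remains is supported in $\mathcal A$, so every target in step 2 is sparse. Step 3 cancels the bias on the other components.

Several ingredients have precedents. Problem (2) is a recentred elastic net (Zou and Hastie, 2005), and its iteration is the proximal point method (Rockafellar, 1976). De Mol *et al.* (2009) and Suzuki and Sugiyama (2013) analysed elastic net penalties under smoothness conditions. Extrapolation across ridge parameters is classical in inverse problems (Groetsch and King, 1979), and the inflation of the ridge parameter in high dimensions is well known (Hastie *et al.*, 2022). Zhang and Politis (2022) threshold a debiased ridge estimator. Lu *et al.* (2026) tune signed combinations of spectral estimators by cross-validation, for $p\asymp n$ and without sparsity.

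### 3.2. Choosing the tuning parameters

Let $\vartheta$, $t$ and $\tau$ range over the powers of 2 in $[1/(2n),4np]$. Let the entries of $c$ and $q$ range over the multiples of $n^{-1/2}$ in $[-n^{1/2},n^{1/2}]$. Compute every candidate on one half of the sample, and let $\hat\beta$ be the candidate with the smallest squared error on the other half. For each fixed $K$, this requires polynomially many convex problems. It requires no knowledge of $s$, $\lambda$, $J$ or $\sigma$.

*Theorem 2.* For every $\alpha>0$ there is a constant $C=C(K,\alpha)$ such that, under assumption 2 and for $n\ge C$,
$$\|\hat\beta-\beta\|_\Sigma^2\le C\min\{1,\ \delta^{2/3},\ \delta\gamma^{J-1}\}$$
with probability at least $1-\alpha$, for every model in $\mathcal P$.

This is the minimax rate whenever $sL\ge n$. The remaining term $\lambda\delta$ in expression (1) is attained by best subset selection.

## 4. Comparison with variable selection alone and dimension reduction alone

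A common strategy is to select variables and then to fit components to the selected variables only. The refitting step of SPLS and supervised principal components (Bair *et al.*, 2006) have this form. We consider the ideal version, in which the selection is exactly right.

*Theorem 3.* Under assumption 2, there is a constant $c_0=c_0(K)>0$ for which the following statements hold.

(a) Let $J\ge2$, $n\le s\le p/2$ and $s/(n\lambda)\le c_0$. Consider any estimator that is given the support of $\beta$ and uses only $Y$ and the corresponding columns of $X$. For some model in $\mathcal P$, its loss is at least $c_0\{s/(n\lambda)\}^{2/3}$ with probability greater than 0.1.

(b) Consider any estimator with $\hat\beta(XO,Y)=O^{\rm T}\hat\beta(X,Y)$ for all orthogonal $O$. For some model in $\mathcal P$, its loss is at least $c_0\min\{1,p/(n\lambda)\}$ with probability greater than 0.1.

Part (b) covers PLS, ridge regression and principal component regression on unscaled predictors. It follows from a familiar invariance argument (see Dicker (2012)). Part (a) shows that variables with zero coefficients can be indispensable. Table 1 gives an example.

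**Table 1.** Worst-case error, up to logarithmic factors, for $s=n$, $\lambda=n^{1/2}$, $p=n^{3/2+\epsilon}$, $\epsilon\ge0$ and $J\ge2$

| Method | Error |
|---|---|
| PLS, ridge or principal component regression | at least a constant |
| Any method using exactly the relevant variables | at least $n^{-1/3}$ |
| Estimator of Section 3 (minimax) | $\min\{n^{-1/3},\ n^{-1/2+(J-1)\epsilon}\}$ |

## 5. Discussion

Sparsity together with a few relevant components permits uniformly consistent prediction exactly when $s\log(ep/s)=o(n\lambda)$. This confirms that more relevant variables than observations can be accommodated. The speed of convergence, however, depends polynomially on $p/(n\lambda)$ unless the components are sparse too.

Powers of $p/n$ also arise in the moment estimators of Kong and Valiant (2018). Verzelen and Gassiat (2018) used a prior on $\Sigma$ for lower bounds on estimating the explained variance. Both works concern scalar functionals. To our knowledge, neither the rate $\delta\gamma^{J-1}$ for $J\ge2$ nor a matching lower bound has appeared before.

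Our results concern Gaussian predictors, a univariate response and prediction loss, and the constants grow with $K$. We have not determined the rate of the original SPLS algorithm. The grid in Section 3.2 is designed for the proof, and we have not studied the estimator numerically.

## Appendix A: Proofs of the theorems

We begin with the tools for the lower bounds. KL denotes Kullback–Leibler divergence.

By the Varshamov–Gilbert lemma and its sparse version (Rigollet and Hütter (2023), chapter 4), for $1\le k\le N$ there are $M\ge2$ unit vectors in $\mathbb R^N$, each with at most $k$ non-zero entries, with mutual distances at least $\frac12$ and with $\log M\gtrsim k\log(eN/k)$. We call this a $(k,N)$-packing. For $k=N$ all entries can be taken to be $\pm N^{-1/2}$.

We also use the fact that the extreme singular values of an $m\times n$ standard normal matrix, $m\ge n$, satisfy $s_{\max}\le\sqrt m+\sqrt n+u$ and $s_{\min}\ge\sqrt m-\sqrt n-u$. Each inequality fails with probability at most $\exp(-u^2/2)$ (Davidson and Szarek, 2001).

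*Lemma 1.* Consider $M\ge2$ priors on models, where the $i$th has $\beta=\beta_i$ and induces the data law $P_i$. Suppose that a seminorm $|\cdot|$ is dominated by $\|\cdot\|_\Sigma$ for all these models, and that $|\beta_i-\beta_j|\ge2\Delta$ for $i\ne j$. Suppose also that there are laws $P_i'$ within total variation distance $\frac15$ of $P_i$, with ${\rm KL}(P_i',P_j')\le\log(M)/10$. Then every estimator has loss at least $\Delta^2$ with probability greater than 0.1 under one of the models.

*Proof.* Every test among the $P_i'$ has maximal error probability at least $\frac13$. This follows from Fano's inequality if $M\ge4$, and from Pinsker's inequality otherwise. Under the $P_i$ the maximal error probability is therefore at least $\frac13-\frac15>0.1$. The test that chooses the $\beta_i$ nearest to $\hat\beta$ is correct whenever the loss is below $\Delta^2$. ∎

The next lemma is the core of the lower bound. Its proof is a contraction argument in the spirit of Dobrushin (1970).

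*Lemma 2.* Let $h\ge1$, $\Gamma\ge384$ and $N\le n\Gamma/128$. Let $F_0,\dots,F_h\in\mathbb R^{n\times N}$, $G_1,\dots,G_h\in\mathbb R^{n\times9n}$ and $g\in\mathbb R^n$ have independent standard normal entries. For a unit vector $a$, put
$$W_l=G_lG_l^{\rm T}+(F_{l-1}+F_l)(F_{l-1}+F_l)^{\rm T}/\Gamma,\qquad z=\rho F_ha+g .$$
There is an event $\Omega$, determined by the $F_l$ and $G_l$ and not involving $a$, with $P(\Omega^c)\le(2h+1)e^{-n/2}$ and the following property. If $P(\Omega)\ge\frac12$, the laws of $(F_0,W_1,\dots,W_h,z)$ given $\Omega$, for any two unit vectors $a$ and $a'$, have divergence at most $4n\rho^2(96/\Gamma)^{2h}$.

*Proof.* Let $\mathcal C$ be the convex set of $n\times N$ matrices with operator norm at most $2(\sqrt n+\sqrt N)$. Let $\Omega$ be the event that every $F_l\in\mathcal C$ and every $W_l\succeq nI_n$. The singular value bounds give the stated probability.

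Condition on $\Omega$, $F_0$ and $W=(W_1,\dots,W_h)$. By the form of the Wishart density, $(F_1,\dots,F_h)$ has density on $\mathcal C^h$ proportional to
$$\exp\Big\{-\tfrac12\sum_{l=1}^h\|F_l\|_{\rm F}^2-\sum_{l=1}^h\psi_l(F_{l-1}+F_l)\Big\}.\tag{3}$$
Here $\psi_l(\Xi)=\frac12{\rm tr}(S)-\frac12(8n-1)\log\det(S)$, with $S=W_l-\Xi\Xi^{\rm T}/\Gamma$.

For $\Xi\in2\mathcal C$ we have $\|\Xi\|_{\rm op}^2\le32(n+N)\le n\Gamma/2$, and hence $S\succeq nI_n/2$. The gradient of $\psi_l$ is $\Gamma^{-1}\{(8n-1)S^{-1}-I_n\}\Xi$. Its derivative in the direction $D$ is
$$\Gamma^{-1}\{(8n-1)S^{-1}-I_n\}D+\Gamma^{-2}(8n-1)S^{-1}(D\Xi^{\rm T}+\Xi D^{\rm T})S^{-1}\Xi ,$$
which has Frobenius norm at most $(16+32)\|D\|_{\rm F}/\Gamma$. Thus the Hessian of $\psi_l$ has norm at most $48/\Gamma$.

Density (3) defines a Markov chain. Given $F_{l-1}$, the negative log-density of $(F_l,\dots,F_h)$ has Hessian at least $(1-4\cdot48/\Gamma)I\succeq I/2$. Replacing $F_{l-1}$ by $F'_{l-1}\in\mathcal C$ changes it by a function whose gradient has norm at most $\ell=48\|F_{l-1}-F'_{l-1}\|_{\rm F}/\Gamma$.

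Let $\nu$ be a law on a convex set whose negative log-density has Hessian at least $I/2$. It satisfies the logarithmic Sobolev and transportation inequalities
$${\rm KL}(\nu',\nu)\le E_{\nu'}\|\nabla\log({\rm d}\nu'/{\rm d}\nu)\|^2,\qquad \mathcal W_2^2(\nu',\nu)\le4\,{\rm KL}(\nu',\nu),$$
where $\mathcal W_2$ is the quadratic Wasserstein distance (Bobkov and Ledoux, 2000). The two conditional laws of $F_l$ are therefore within $\mathcal W_2$-distance $2\ell$. Coupling successively, the chains started at $F_0$ and $F_0'$ can be realized with
$$E\|F_h-F_h'\|_{\rm F}^2\le(96/\Gamma)^{2h}\|F_0-F_0'\|_{\rm F}^2.\tag{4}$$

Let $O=I_N-2uu^{\rm T}$ be the reflection that exchanges $a$ and $a'$. Both $\mathcal C$ and expression (3) are invariant when all of $F_0,\dots,F_h$ are multiplied on the right by $O$. Hence $F_ha'=F_hOa$ has the same conditional law as $F_h'a$, where the second chain starts at $F_0'=F_0O$.

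By joint convexity of KL and inequality (4), the conditional laws of $z$ under $a$ and $a'$ have divergence at most
$$\tfrac12\rho^2E\|(F_h-F_h')a\|_2^2\le2\rho^2(96/\Gamma)^{2h}\|F_0u\|_2^2 .$$
Finally, the law of $(F_0,W)$ given $\Omega$ does not involve $a$, and $E(\|F_0u\|_2^2\mid\Omega)\le2n$. ∎

### A.1. Proof of theorem 1

*Upper bound.* The zero estimator has loss at most 1. This also settles bounded $n$, because $\delta\ge1/n$. Theorem 2, proved below, gives the terms $\delta^{2/3}$ and $\delta\gamma^{J-1}$.

For the term $\lambda\delta=sL/n$ we may assume that $sL/n$ is small. The error $d$ of least squares over $s$-sparse vectors is supported on one of at most $e^{sL}$ fixed sets of size at most $2s$. By a union bound, with probability at least 0.9 two facts hold on all these sets: $\|Xd\|_n\ge\|d\|_\Sigma/2$, and the projection of $f$ on the corresponding columns has squared norm $\lesssim sL$. The inequality $\|Xd\|_2^2\le2\sigma f^{\rm T}Xd$ then gives $\|d\|_\Sigma^2\lesssim sL/n$.

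*A first lower bound.* In all the constructions $\sigma^2=\frac12$, and $e_1,\dots,e_p$ denote independent standard normal noise variables.

Form $N=\lfloor p/b\rfloor$ groups of $b=\lceil4\lambda\rceil$ predictors. In group $i$ put $x_j=(F_i+e_j)/2$, with independent standard normal $F_i$, and put $x_j=e_j/2$ for the remaining predictors. The normalized group indicators $u_i$ are eigenvectors with the common eigenvalue $\mu=(b+1)/4\ge\lambda$. For $a$ in a $(\lfloor s/b\rfloor,N)$-packing, let
$$\beta_a=\rho\mu^{-1/2}\sum_ia_iu_i.\tag{5}$$
Each $\beta_a$ is an $s$-sparse eigenvector, so the model is in $\mathcal P$ if $\rho^2\le\frac12$. The divergences are at most $4n\rho^2$, the separation is at least $\rho/2$, and $\log M\gtrsim n\delta$. Taking $\rho^2$ to be a small multiple of $\min(1,\delta)$, lemma 1 gives $R^*\gtrsim\min(1,\delta)$.

Put $h=J-1$ and $\omega_0=\max(\gamma^{-h},\delta^{1/3},1/\lambda)$. The right-hand side of expression (1) equals $\min(1,\delta/\omega_0)$. It remains to treat $\omega_0\le c_1$, where $c_1=c_1(K)$ may be as small as we wish. In this case $h\ge1$, and both $\gamma$ and $n\ge1/\delta$ are large.

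*The design.* Redefine
$$b=\lceil4^{J+1}\lambda\rceil,\quad r=\lceil b\omega_0\rceil,\quad\omega=r/b,\quad\Gamma=\Big\lfloor\frac p{9Jbn}\Big\rfloor,\quad N=\Big\lfloor\frac{n\Gamma}{128}\Big\rfloor,\quad k=\Big\lfloor\frac s{2r}\Big\rfloor .$$
Then $b\le s/2$, $\omega_0\le\omega\le2\omega_0\le4^{-J}$ and $384\le\Gamma\asymp\gamma$.

Since $p\ge n\lambda$, we have $s/p\le\delta\le\omega_0^3$. Hence $p/s$ is large and $N/k\asymp\omega p/s\ge(p/s)^{2/3}$. It follows that $k\le N$, and a $(k,N)$-packing has
$$\log M\gtrsim kL\asymp n\delta/\omega.\tag{6}$$

Fix $a$ in this packing, a number $\rho\in(0,1]$, and matrices $Q_1,\dots,Q_h$ of size $9n\Gamma\times(N+9n)$ with orthonormal columns. For one observation, draw independent standard normal $F_0,\dots,F_h\in\mathbb R^N$, $G_1,\dots,G_h\in\mathbb R^{9n}$ and $g\in\mathbb R$. Every predictor has the form $x_j=(\text{signal})/4+e_j/2$, with the following signals.

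(i) There are $N$ *weak* groups of $r$ predictors. The signal of group $i$ is $F_{0i}$.

(ii) For each $l=1,\dots,h$ there is a *layer* of $9n\Gamma$ groups of $b$ predictors. Their signals are the co-ordinates of $Q_l(F_{l-1}+F_l;\ \Gamma^{1/2}G_l)$, where the semicolon denotes stacking.

(iii) There is one *strong* group of $b$ predictors, with signal $z=\rho a^{\rm T}F_h+g$.

These groups use at most $(2+9h)bn\Gamma\le p$ predictors. The others have signal 0. Clearly $\Sigma\succeq I_p/4$.

All variances are at most 1 provided that, in each row of each $Q_l$, the last $9n$ entries have squared norm at most $10/\Gamma$. For a Haar-distributed $Q_l$, a given row violates this with probability at most $\exp\{-(9n/2)(9-\log10)\}\le e^{-30n}$ (Dasgupta and Gupta (2003), lemma 2.2). There are at most $p\le e^n$ rows. Our prior takes the $Q_l$ to be independent and Haar distributed, conditioned on there being no violation.

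*The coefficient vector.* Define orthonormal vectors $u_0,\dots,u_J\in\mathbb R^p$ as follows. The vector $u_0$ equals $a_i/\sqrt r$ on weak group $i$. For $1\le l\le h$, the vector $u_l$ equals the $j$th co-ordinate of $Q_l(a;0)/\sqrt b$ on group $j$ of layer $l$. The vector $u_J$ equals $1/\sqrt b$ on the strong group. Each vanishes elsewhere.

The co-ordinates of the signal vector along these directions are $\sqrt r\,a^{\rm T}F_0$, $\sqrt b\,a^{\rm T}(F_{l-1}+F_l)$ and $\sqrt b\,z$. The rest of the signal vector depends only on the $G_l$ and on the parts of the $F_l$ orthogonal to $a$. Hence the span of $u_0,\dots,u_J$ is invariant under $\Sigma$.

On this span $\Sigma$ acts as $I/4+bT/16$. Here $T$ is tridiagonal, with diagonal $(\omega,2,\dots,2,1+\rho^2)$ and off-diagonal $(\sqrt\omega,1,\dots,1,\rho)$.

Let $T_0$ be $T$ without its first row and column. Its eigenvalues are at most 4, by Gershgorin's theorem. Its determinant is at least 1, because each successive variable contains a new independent term of unit variance. Thus $T_0\succeq4^{-h}I_J$. By interlacing, the $J$ largest eigenvalues of $T$ are at least $4^{-h}$, and the corresponding eigenvalues of $\Sigma$ are at least $\lambda$.

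The smallest eigenvalue $\nu$ of $T$ lies in $[0,\omega]$, and $\omega\le4^{-h}/4$. Its eigenvector is $\phi=(1,\phi_1,\dots,\phi_J)$, where $(\phi_1,\dots,\phi_J)$ is $-\sqrt\omega$ times the first column of $(T_0-\nu I)^{-1}$. By Cramer's rule,
$$|\phi_J|=\frac{\rho\sqrt\omega}{\det(T_0-\nu I)},\qquad (3/4)^J\le\det(T_0-\nu I)\le4^J .$$
So $|\phi_J|\asymp\rho\sqrt\omega$ and $|\phi_J|\le1$. Set
$$\beta_a=(u_J-\phi_Ju_0)/\sqrt b .$$

This vector does not depend on the $Q_l$. It is orthogonal to the eigenvector given by $\phi$, so it satisfies condition 1 with $J$ components. It has at most $b+rk\le s$ non-zero entries, so it satisfies condition 2. Also $\|\beta_a\|_\Sigma^2\le1/(2b)+3/16\le\frac12$. The model therefore belongs to $\mathcal P$.

*Separation.* Condition on $z$, on all the $G_l$ and on all the sums $F_{l-1}+F_l$. Then $F_0$ has variance $1/(J+\rho^2)$ along $a$ and variance $1/J$ in the orthogonal directions, with no correlation between them. Let $\Pi$ be the projection onto the span of the weak group indicators. It follows that
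$$\|d\|_\Sigma^2\ge\frac{r\|\Pi d\|_2^2}{16(J+1)}=:|d|^2,\qquad|\beta_a-\beta_{a'}|^2\asymp\omega\phi_J^2\asymp\omega^2\rho^2\quad(a\ne a').\tag{7}$$

*Information.* Stack the $n$ observations, so that $F_l$, $G_l$ and $z$ are as in lemma 2. Let $P_a'$ be the data law when the $Q_l$ are unconditioned Haar matrices and the latent variables are conditioned on $\Omega$. Its total variation distance from $P_a$ is at most $e^{-29n}+2Je^{-n/2}\le\frac15$.

The signals of layer $l$ form the matrix $(F_{l-1}+F_l,\ \Gamma^{1/2}G_l)Q_l^{\rm T}$. By Haar invariance, its law given the latent variables depends only on the Gram matrix $\Gamma W_l$. Hence $X$ is generated from $(F_0,W,z)$ and the noise variables by a mechanism that does not involve $a$.

Given all these quantities, $Y\sim\mathcal N(X\beta_a,I_n/2)$. Its contribution to the divergence is
$$E\{\|X(\beta_a-\beta_{a'})\|_2^2\mid\Omega\}\le2n\Big(\frac14+\frac r{16}\Big)\frac{4\phi_J^2}b\lesssim n\omega^2\rho^2 .$$
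By the chain rule, the data processing inequality and lemma 2,
$${\rm KL}(P_a',P_{a'}')\lesssim n\rho^2(\Gamma^{-2h}+\omega^2)\lesssim n\rho^2\omega^2 .$$

Take $\rho^2$ to be a small multiple of $\delta/\omega^3\le1$. By inequality (6), lemma 1 applies. Expression (7) then gives $R^*\gtrsim\omega^2\rho^2\asymp\delta/\omega_0$. ∎

### A.2. Proof of theorem 2

Here $n$ denotes the size of the half-sample, which changes $\delta$, $\gamma$ and the inequalities in assumption 2 only by constant factors. Statements with $O_p$ hold uniformly over $\mathcal P$ for large $n$.

Put $\eta=\sqrt{L/n}\lesssim1$. Define the norm $\|d\|_+=\|d\|_1+\sqrt s\|d\|_2$, and let $\|\cdot\|_*$ be its dual. Note that $\|\xi\|_*\le\|\xi\|_\infty$.

*Lemma 3.*

(a) For any random vector $\xi\in\mathbb R^p$, $\ E\|\xi\|_*\le2\max_j(E|\xi_j|^{2L})^{1/(2L)}$.

(b) Let $X$ have $n$ independent $\mathcal N(0,\Sigma)$ rows, where $\Sigma$ may be singular and $\max_j\Sigma_{jj}\le1$. With probability at least $1-2e^{-n/32}$, for all $d$,
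$$\|d\|_\Sigma\lesssim\|Xd\|_n+\min\{\eta\|d\|_+,\ \sqrt{p/n}\,\|d\|_2\}.\tag{8}$$

*Proof.* (a) Let $m$ be the root mean square of the $s$ largest $|\xi_j|$. The other co-ordinates are at most $m$ in absolute value, so $\xi^{\rm T}d\le m\|d\|_+$. Also $m^{2L}\le s^{-1}\sum_j|\xi_j|^{2L}$. Now apply Jensen's inequality and $(p/s)^{1/(2L)}\le2$.

(b) We argue as in Raskutti *et al.* (2010). Let $\|\cdot\|$ be a norm whose dual has mean at most $w$ under $\mathcal N(0,\Sigma)$. The set $\{\Sigma^{1/2}d:\|d\|_\Sigma=1,\ \|d\|\le\sqrt n/(4w)\}$ has Gaussian width at most $\sqrt n/4$.

By the theorem of Gordon (1988), the infimum of $\|Xd\|_2$ over this set is at least $E\chi_n-\sqrt n/4-u$, except with probability $e^{-u^2/2}$. Take $u=\sqrt n/4$ and use $E\chi_n\ge3\sqrt n/4$. By homogeneity, $\|d\|_\Sigma\le4\|Xd\|_n+4w\|d\|/\sqrt n$ for all $d$. For $\|\cdot\|_+$ we may take $w\lesssim\sqrt L$ by part (a), and for $\|\cdot\|_2$ we may take $w=\sqrt p$. ∎

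*Lemma 4.* If $\vartheta\ge2p/n$, there is a random $\kappa$, which lies in $[\vartheta,2\vartheta]$ with probability at least $1-2/n$, such that
$$\vartheta\,\|\tilde\beta(\vartheta)-\Sigma(\Sigma+\kappa I)^{-1}\beta\|_*=O_p(\eta).$$

*Proof.* Let $V$ have columns $v_i$, and put $\Lambda={\rm diag}(\mu_i)$ and $\theta=V^{\rm T}\beta$. Write $X=U_1\Lambda^{1/2}V^{\rm T}+Z$, where $Z=X(I-VV^{\rm T})$ has row covariance $\Sigma_0=\Sigma-V\Lambda V^{\rm T}$. The matrix $U=(U_1,f)$ is standard normal and independent of $Z$.

Put $R=(ZZ^{\rm T}+n\vartheta I)^{-1}$, $\tilde\theta=V^{\rm T}\tilde\beta(\vartheta)$ and $m=(\Lambda^{1/2}(\theta-\tilde\theta);\sigma)$. Since $XX^{\rm T}=U_1\Lambda U_1^{\rm T}+ZZ^{\rm T}$, we have $(XX^{\rm T}+n\vartheta I)^{-1}Y=RUm$. Therefore
$$\tilde\beta(\vartheta)=V\tilde\theta+Z^{\rm T}RUm,\qquad\tilde\theta=\Lambda^{1/2}U_1^{\rm T}RUm.\tag{9}$$

Let $\kappa=1/{\rm tr}(R)$. By Jensen's inequality, $\vartheta\le\kappa\le\vartheta+\|Z\|_{\rm F}^2/n^2$. By Chebyshev's inequality, $\|Z\|_{\rm F}^2\le2np$ with probability at least $1-2/n$. Given such a $Z$, the entries of $D=\kappa U^{\rm T}RU-I$ have mean 0 and variance at most $2\kappa^2\|R\|_{\rm F}^2\le8/n$. Hence $\|D\|_{\rm op}=O_p(n^{-1/2})$.

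Let $D_1$ be $D$ without its last row. The second equation in expression (9) becomes
$$\tilde\theta=(\Lambda+\kappa I)^{-1}(\Lambda\theta+\Lambda^{1/2}D_1m).$$
Substituting this into the definition of $m$ gives $\|m\|_2\le1+\|D\|_{\rm op}\|m\|_2$, so $\|m\|_2=O_p(1)$. The rows of $V\Lambda^{1/2}$ have norm at most 1. Consequently
$$\vartheta\|V\tilde\theta-\Sigma(\Sigma+\kappa I)^{-1}\beta\|_\infty\le\|Dm\|_2=O_p(n^{-1/2}).$$

It remains to show that $\vartheta\|Z^{\rm T}Rg\|_*=O_p(\eta)$ for each column $g$ of $U$. By rotational invariance of $Z$ in $\mathbb R^n$, we may replace $g$ by $\|g\|_2$ times the first co-ordinate vector. Let $\zeta$ be the first row of $Z$, let $Z_-$ contain the other rows, and put $H=Z_-^{\rm T}Z_-+n\vartheta I_p$. The Sherman–Morrison formula gives
$$\vartheta Z^{\rm T}Rg=\frac{\|g\|_2}n\cdot\frac{n\vartheta H^{-1}\zeta}{1+\zeta^{\rm T}H^{-1}\zeta}.\tag{10}$$

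Let $\iota_j$ be the $j$th co-ordinate vector of $\mathbb R^p$, and put $d_j=n\vartheta H^{-1}\iota_j$. Given $Z_-$, the $j$th co-ordinate of $n\vartheta H^{-1}\zeta$ is $\mathcal N(0,\|d_j\|^2_{\Sigma_0})$.

The vector $d_j$ minimizes $\|Z_-d\|_2^2+n\vartheta\|d-\iota_j\|_2^2$. The minimum is at most $\max_j\|Z_-\iota_j\|_2^2$, which is $O_p(n)$ because $\log p\lesssim n$. Apply inequality (8) to $Z_-$ and $d_j-\iota_j$, and use $\vartheta\ge p/n$. This gives $\max_j\|d_j\|_{\Sigma_0}=O_p(1)$. By lemma 3(a), $\|n\vartheta H^{-1}\zeta\|_*=O_p(\sqrt L)$, and equation (10) completes the proof. ∎

*A basic inequality.* Let $\hat w$ solve problem (2) with centre $w'$ in place of $\hat w_{k-1}$. Let $w$ be supported in $\mathcal A$, and put $d=\hat w-w$. Multiply the optimality condition by $d$, and use $\|\hat w\|_1-\|w\|_1\ge\|d\|_+-3\sqrt s\|d\|_2$. This yields
$$\|Xd\|_n^2+t\|d\|_2^2+\tau\|d\|_+\le3\tau\sqrt s\|d\|_2+d^{\rm T}\{X^{\rm T}(Y-Xw)/n-t(w-w')\}.\tag{11}$$

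By Bernstein's inequality and lemma 3(a), each column $g$ of $U$ satisfies
$$\|X^{\rm T}g/n-E(X^{\rm T}g/n)\|_*=O_p(\eta).\tag{12}$$

We now work on an event of probability at least $1-\alpha/2$ on which inequality (8) and the finitely many $O_p$-bounds used below all hold. Constants may depend on $\alpha$. We take $\tau$ in the grid to be a sufficiently large constant multiple of $\eta$.

*A candidate with error $\delta\gamma^{J-1}$.* Assume that $\delta\gamma^{J-1}\le1$, so that $\lambda\gamma^{1-J}\ge\lambda\delta\ge1/n$. Choose grid values $\vartheta\in[\lambda\gamma,2\lambda\gamma)$ and $t\in(\lambda\gamma^{1-J}/2,\lambda\gamma^{1-J}]$.

Suppose that there are $K'\le K$ components. Order them so that the first $J'=\min(J,K')$ include all the diffuse ones. Let $\kappa_l\in[4^l\vartheta,2\cdot4^l\vartheta]$ be given by lemma 4. Partial fractions give
$$\pi(\mu):=\prod_{i=1}^{J'}\frac{1-\mu/\mu_i}{1+\mu/\kappa_i}=1-\sum_{l=1}^{J'}c_l^\circ\frac\mu{\mu+\kappa_l},\qquad c_l^\circ=\frac{\prod_{i\le J'}(1+\kappa_l/\mu_i)}{\prod_{i\le J',\,i\ne l}(1-\kappa_l/\kappa_i)} .$$
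Successive $\kappa_l$ have ratio at least 2, so $|c_l^\circ|\lesssim\gamma^J$. It follows that $t|c_l^\circ|\lesssim\vartheta$ and $|\pi(\mu)|\lesssim1+\mu/t$ for $\mu\ge0$.

Define the targets
$$w_k=\beta-\{t(\Sigma+tI)^{-1}\}^k\pi(\Sigma)\beta,\qquad k=0,\dots,K .$$
Since $\pi$ vanishes at the eigenvalues of the diffuse components, every $w_k$ is supported in $\mathcal A$. For $k\ge1$ we have $\|\beta-w_k\|_\Sigma\lesssim1$ and $\Sigma(\beta-w_k)=t(w_k-w_{k-1})$.

Let $c_l$ be the grid point nearest to $tc_l^\circ/\vartheta$ for $l\le J'$, and let $c_l=0$ otherwise. This choice depends only on the training half. We have $w_0=\sum_lc_l^\circ\Sigma(\Sigma+\kappa_lI)^{-1}\beta$. To control the rounding, note that
$$\vartheta\|\tilde\beta(4^l\vartheta)\|_\infty\le\max_j\|X\iota_j\|_2\|Y\|_2/n=O_p(1).$$
Together with lemma 4, this gives $t\|\hat w_0-w_0\|_*\lesssim\eta$.

Put $d_k=\hat w_k-w_k$. At step $k$, the expression in braces in inequality (11) equals $\xi_k+td_{k-1}$, where
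$$\xi_k=X^{\rm T}(Y-Xw_k)/n-\Sigma(\beta-w_k).$$
Because $\beta-w_k$ lies in the span of the $v_i$, the vector $\xi_k$ is a combination of the vectors in expression (12) with bounded coefficients. Thus $\|\xi_k\|_*\le\tau/4$ and $t\|d_0\|_*\le\tau/4$. We obtain
$$\|Xd_k\|_n^2+t\|d_k\|_2^2+\tfrac12\tau\|d_k\|_+\le\big(3\tau\sqrt s+t\|d_{k-1}\|_2\,1_{\{k\ge2\}}\big)\|d_k\|_2 .$$
By induction, $\|d_k\|_2\le3k\tau\sqrt s/t$. The right-hand side is therefore at most $9k^2\tau^2s/t\lesssim\delta\gamma^{J-1}$. Since $\delta\gamma^{J-1}\le1$, inequality (8) gives $\|d_k\|_\Sigma^2\lesssim\delta\gamma^{J-1}$ for $1\le k\le K$.

Finally, put $y_i=t/(\mu_i+t)\le\frac12$, and define $q^\circ$ by the polynomial identity
$$\sum_{k=1}^Kq_k^\circ y^k=y\prod_{J'<i\le K'}\frac{y-y_i}{1-y_i}.$$
Then $\sum_kq_k^\circ=1$ and $\sum_k|q_k^\circ|\le3^K$. Each component of $\beta$ is annihilated either by $\pi$ or by this polynomial, so $\sum_kq_k^\circ w_k=\beta$.

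Since $\|\hat w_k\|_\Sigma\lesssim1$, rounding $q^\circ$ to the grid changes the output by $O(n^{-1/2})$ in $\|\cdot\|_\Sigma$. The resulting candidate has loss $\lesssim\delta\gamma^{J-1}$.

*A candidate with error $\delta^{2/3}$.* Assume that $\delta\le1$. Take $c=0$ and $t\asymp\lambda\delta^{1/3}$, and let $q$ be the grid point nearest to $(1,0,\dots,0)$. Apply inequality (11) with $w=\beta$ and $w'=0$. Condition 1 gives
$$|d^{\rm T}\beta|\le\|\Sigma^{-1}\beta\|_\Sigma\|d\|_\Sigma\le\|d\|_\Sigma/\lambda .$$
By expressions (8) and (12), for a constant $C'$ that does not depend on $\tau$,
$$\|Xd\|_n^2+\tfrac12\tau\|d\|_+\le\frac{9\tau^2s}{4t}+C'\delta^{1/3}(\|Xd\|_n+\eta\|d\|_+).$$
If $\tau\ge4C'\eta$, this implies $\|Xd\|_n^2+\tau\|d\|_+\lesssim\delta^{2/3}$. Inequality (8) then gives $\|d\|_\Sigma^2\lesssim\delta^{2/3}$. The rounding of $q$ is again negligible.

*Validation.* The candidate with $q=0$ has loss at most 1. There are $M\le n^{O(K)}$ candidates, and they are independent of the validation half.

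For a candidate with error $d$, the excess squared error at one validation point is $(x^{\rm T}d)^2-2\sigma fx^{\rm T}d$. It has mean $\|d\|_\Sigma^2$ and subexponential norm $\lesssim\|d\|_\Sigma^2+\|d\|_\Sigma$. Apply Bernstein's inequality and a union bound. With probability at least $1-\alpha/2$, every validation average is within $\frac12\|d\|_\Sigma^2+O\{\log(n)/n\}$ of its mean.

The selected candidate thus has loss at most three times the smallest loss, plus $O\{\log(n)/n\}$. Since $\log(n)/n\lesssim\min(1,\delta)$, the theorem follows. ∎

*Known covariance.* To verify the remark in Section 2.2, take $t=0$ and restrict problem (2) to the span of the eigenvectors with eigenvalue at least $\lambda$. Inequality (11) still holds with $w=\beta$, and now $\|d\|_2\le\|d\|_\Sigma/\sqrt\lambda$. Together with expressions (8) and (12), this gives $\|d\|^2_\Sigma\lesssim\delta$ when $\delta$ is below a small constant. For larger $\delta$ the zero estimator suffices.

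### A.3. Proof of theorem 3

(a) Use the design of Appendix A.1 with $J=2$ and $\omega_0=\{s/(n\lambda)\}^{1/3}$. This value is at least $1/\lambda$ because $s\ge n$. Take $N=k$, and let $a$ range over a packing with entries $\pm k^{-1/2}$. Replace the layer by a single group of $b$ predictors with signal $a^{\rm T}(F_0+F_1)$, and let $u_1$ be its normalized indicator.

The design uses at most $2b+rk\le p$ predictors. The matrix $T$, the vector $\beta_a$ and expression (7) are unchanged.

For every $a$, the support of $\beta_a$ consists of the weak groups and the strong group. The joint law of these predictors does not depend on $a$. The divergences between the laws of the available data therefore come from $Y$ alone, and they are $\lesssim n\omega^2\rho^2$. On the other hand, $\log M\gtrsim k\asymp s/(\lambda\omega)\asymp n\omega^2$. With $\rho$ a small constant, lemma 1 gives a loss $\gtrsim\omega^2$.

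(b) Use the models (5) with an $(N,N)$-packing, and take $\rho^2$ to be a small multiple of $\min(1,N/n)$, where $N\asymp p/\lambda$. By lemma 1, the loss is $\gtrsim\rho^2$ with probability greater than 0.1 for some unit vector $a$.

Orthogonal transformations of the span of the $u_i$, extended by the identity, commute with $\Sigma$. By equivariance, the law of the loss is the same for every unit vector $a$. In particular the bound holds for $a=(1,0,\dots,0)$, which gives a model in $\mathcal P$. ∎
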